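\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{\textbf{Identifying Network Formation from Panel Data:\\ Theory for Unobserved and Endogenous Ties}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study the linear-in-means model when the network is never observed, may change in every period, and is formed in response to both covariates and outcome shocks. We prove that the distribution of outcomes and covariates determines the joint distribution of outcomes, covariates and the entire path of networks. Hence every parameter of network formation or social interaction that is identified with network data is also identified without it. The result needs no excluded variable, no large support, no parametric error distribution and no restriction on the shape of the network. It requires that the part of the outcome shock confounded with selection on covariates be bounded, and that link probabilities be analytic in finitely many unrestricted indices, as in logit and probit formation games. We show that neither condition can be dropped. In smooth parametric models, hiding the network never makes the information matrix singular. We extend the results to common shocks, to different networks for endogenous and exogenous effects, and to random link weights.\\
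\textit{JEL Classification: C14, C31, D85.}
\end{abstract}

\section{Introduction}

People choose their peers, and they revise those choices. Students change study partners, firms change suppliers, and households change the neighbors they borrow from. The characteristics and shocks behind these choices usually affect outcomes too. Most datasets record the outcomes and the characteristics, but not the choices.

Two literatures each address half of this problem. One studies how networks form, and what endogenous formation implies for peer effects, taking the links as data. The other dispenses with data on links, and its identification results take the network to be fixed or exogenous. The leading contribution to the second is de Paula, Rasul and Souza (2025), henceforth DRS, who study the recovery of a constant, predetermined network from a panel. They close by posing the problem that joins the two: can time-varying network formation and social interactions be identified together, with no network data? In this paper we show that they can.

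Individuals $i=1,\dots,N$ are observed in periods $t=1,\dots,T$, and their outcomes satisfy
\begin{equation}\label{model}
y_{it}=\rho\sum_{j=1}^N W_{t,ij}\,y_{jt}+\beta x_{it}+\gamma\sum_{j=1}^N W_{t,ij}\,x_{jt}+\epsilon_{it}.
\end{equation}
Here $\rho$ and $\gamma$ are the endogenous and exogenous social effects of Manski (1993), and $W_t$ averages over the peers named in a directed graph $A_t$. The graphs are random and unobserved. They may depend on the covariates, on one another, and on unobservables that enter $\epsilon$. No graph need last for more than one period.

Our main result, Theorem \ref{main}, is that the law of $(y,x)$ determines the law of $(y,x,A_1,\dots,A_T)$. A researcher without network data can therefore identify the probability of every network given the covariates, the transition probabilities between networks, and the probability that $i$ names $j$ given everyone's outcomes. Every identification theorem for an observed network, in a model satisfying our assumptions, becomes a theorem for an unobserved one. In particular, $(\rho,\beta,\gamma)$ is identified if and only if the condition of Bramoull\'e, Djebbari and Fortin (2009) for \emph{observed} networks holds.

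The intuition is as follows. Each network implies its own matrix of responses of $y$ to $x$. The distribution of $y$ given $x$ is thus a sum of pieces, one for each network, which slide at different velocities as $x$ moves. Link selection also changes the mass and shape of each piece, and this could mimic the sliding. Under our assumptions it cannot, because at high frequencies sliding produces ever faster oscillation in $x$ and selection does not. This separates the pieces. A combinatorial argument then shows that each velocity belongs to only one graph, whatever the values of $(\rho,\beta,\gamma)$.

Our paper contributes to the literature on social interactions with missing links. Blume, Brock, Durlauf and Jayaraman (2015) treat a partly known network, and Manresa (2016) a fixed unknown network with $\rho=0$. DRS allow $\rho\ne0$. Their time-varying extension requires the reduced form of each period, which they estimate by assuming that the network changes slowly. Lewbel, Qu and Tang (2023) let the network vary across groups. They identify the social effects from mean responses, for exogenous networks independent of the covariates used, under prior restrictions on the coefficients such as exclusions. Boucher and Houndetoungan (2020) start from a consistent estimate of the distribution of the network, which is an object we identify. Battaglini, Patacchini and Rainone (2022) estimate a specific structural model with endogenous unobserved links. Boot and Juodis (2026) test for peer effects without identifying the network. To our knowledge, no earlier result identifies the law of an unobserved, endogenous network nonparametrically.

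The literature with observed links includes Goldsmith-Pinkham and Imbens (2013), Johnsson and Moon (2021) and Jochmans (2023) on peer effects, and Graham (2017), Dano, Graham and Sbai Sassi (2026) and Gao, Li and Xu (2026) on formation. Our theorem recovers the population distribution from which such analyses start.

Finally, we build on work on mixtures and random coefficients. The idea of separating mixture components by how they shift with a covariate is that of Kitamura and Laage (2018), who also allow covariate-dependent weights. Their errors are independent of the covariate within each component. Selection into networks destroys this independence, and dealing with it is our main analytical task. Masten (2018) studies simultaneous equations with random coefficients and independent instruments, which is the setting of our extension to random weights.

Section 2 states the identification results. Section 3 discusses estimation, and Section 4 concludes. The Appendix contains examples and all proofs.

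\section{Identification}

\subsection{Setup}

Fix $N\ge2$ and $T\ge1$. A graph $g$ is an $N\times N$ matrix of zeros and ones with zero diagonal, where $g_{ij}=1$ means that $i$ names $j$. Let $W(g)$ be $g$ with each non-zero row divided by its sum. Empty rows are allowed. Write $W_t=W(A_t)$ and $A=(A_1,\dots,A_T)$, and stack $y_{it}$, $x_{it}$ and $\epsilon_{it}$ into vectors $y,x,\epsilon\in\R^n$, where $n=NT$. The vector of ones is $\iota$ and the unit vectors are $e_j$. Transposes are marked by $\top$, and primes denote an alternative structure.

The researcher knows the law of $(y,x)$. It can be learned from many independent groups, or from blocks of length $T$ in one long stationary and ergodic panel. An object is \emph{identified} if it is the same in any two structures that satisfy the assumptions and generate the same law of $(y,x)$.

We make four assumptions. The first says that shocks die out and that the two social effects do not cancel.

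\begin{itemize}
\item[(A1)] $\theta=(\rho,\beta,\gamma)$ lies in $\Theta=\{\theta:|\rho|<1,\ \lambda\equiv\rho\beta+\gamma\neq0\}$.
\end{itemize}
The reduced form is $y_t=\Pi(\theta,W_t)x_t+(I-\rho W_t)^{-1}\epsilon_t$, where $\Pi(\theta,W)=(I-\rho W)^{-1}(\beta I+\gamma W)$. For $\Pi=\Pi(\theta,W)$ we have
\begin{equation}\label{inv}
\Pi-\beta I=\lambda(I-\rho W)^{-1}W,\qquad \rho\Pi+\gamma I=\lambda(I-\rho W)^{-1},
\end{equation}
so $W=(\Pi-\beta I)(\rho\Pi+\gamma I)^{-1}$ is determined by $\Pi$ and $\theta$.

The second assumption requires continuous variation in the covariate. Its support may be arbitrarily small.

\begin{itemize}
\item[(A2)] $x$ has a density on $\R^n$.
\end{itemize}

The third splits the outcome shock in two. Let $R$ be an unobserved \emph{regime}, taking finitely many values, of which $A$ is a function. Usually $R=A$, but $R$ may also record discrete types. Let $\xi$ be an unobserved variable in an arbitrary measurable space.

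\begin{itemize}
\item[(A3)] $\epsilon=\eta_R(\xi)+v$, where each $\eta_r$ is a bounded measurable function, and $v$ is independent of $(x,\xi)$ given $R$.
\end{itemize}
The law of $v$ given $R$ is unrestricted. It need not have moments, it may be correlated across individuals and periods, and it may differ across networks.

The last assumption concerns formation. Call a measurable real function $k(a,\xi)$, $a\in\R^d$, an \emph{analytic kernel} if each point of $\R^d$ has a complex neighborhood to which all the functions $k(\cdot,\xi)$ extend holomorphically, with a bound that does not depend on $\xi$.

\begin{itemize}
\item[(A4)] There are a measurable map $a:\R^n\to\R^d$, a probability measure $Q$ and analytic kernels $k_r$ such that $\Pr(R=r,\ \xi\in B\mid x)=\int_B k_r(a(x),\xi)\,Q(d\xi)$ for all $r$ and $B$.
\end{itemize}
The indices $a(x)$ need not be continuous. All the objects in (A3) and (A4) are unknown, including $d$, the bound on $\eta$ and the number of regimes. Three cases show what the assumptions cover.

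\emph{Selection on observables.} Let $\epsilon$ be independent of $(x,A)$, and let $A$ depend on $x$ in any way. Take $v=\epsilon$, let $a(x)$ list the probabilities $\Pr(A=g\mid x)$, and set $k_g(a)=a_g$.

\emph{Selection on unobservables.} Let $x$ be independent of $(A,\epsilon)$, as when a treatment is randomized after links form, and let $A$ depend on $\epsilon$ in any way. Again take $v=\epsilon$. More generally, (A3) and (A4) hold whenever $\epsilon$ is independent of $x$ given the network and a finite-valued latent type.

\emph{Selection on both.} Let $x,\xi,\upsilon,v$ be independent, and let
\begin{equation}\label{game}
A=\Gamma\big(a(x)+\upsilon,\ \xi\big),\qquad \epsilon=\eta(\xi)+v,
\end{equation}
where $\upsilon$ has independent normal or logistic coordinates, $\eta$ is bounded, and $\Gamma$ is \emph{any} measurable rule. An example is
\[
A_{t,ij}=\mathbf 1\Big\{h(x_{it},x_{jt})+\xi_i+\xi_j+\delta_1A_{t-1,ij}+\delta_2\sum_lA_{t-1,il}A_{t-1,lj}+\upsilon_{t,ij}>0\Big\}
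\]
with $h$ unknown and the initial network included in $\xi$. The rule $\Gamma$ may also select an equilibrium of a formation game. If $f$ is the density of $\upsilon$, then $k_g(a,\xi)=\int\mathbf 1\{\Gamma(u,\xi)=g\}f(u-a)\,du$. This is an analytic kernel, because $|f(u-a)|\le Cf(u-\operatorname{Re}a)$ when $\operatorname{Im}a$ is small.

The assumptions may be imposed conditionally on any observed variables, and the conclusions then hold conditionally. Further covariates and their exogenous effects are absorbed into $\eta_R$. Conditioning on the observed history, with $T=1$, allows past outcomes to feed back into current links.

\subsection{Main Identification Results}

The argument has two steps. We first identify the law of the random reduced form, and then show that the reduced form reveals the graph. The first step is a result on switching regressions in which the regime is both endogenous and unobserved.

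\begin{thm}\label{switch}
Let $Y=P_Rx+M_R\epsilon$, where the $P_r$ and $M_r$ are unknown real matrices. Assume (A2)--(A4). Then the law of $(Y,x)$ identifies the law of $(Y,x,P_R)$.
\end{thm}

In model \eqref{model}, $P_R$ is block diagonal with blocks $\Pi(\theta,W_t)$. Lemma \ref{graph} in the Appendix shows that two different graphs never have the same reduced form, even under different values of $\theta$. This gives our main result.

\begin{thm}\label{main}
Assume (A1)--(A4). Then the law of $(y,x)$ identifies the law of $(y,x,A_1,\dots,A_T)$.
\end{thm}

No condition is placed on the graphs. They may be directed or undirected, sparse or complete, and they may contain isolated individuals. The theorem holds even when $\theta$ is not identified.

It follows that, in any submodel of (A1)--(A4), \emph{every parameter has the same identified set with and without network data}. This applies to homophily, transitivity and state dependence in formation, and to the effect of a change in $x$ on outcomes when links respond. For the social effects we obtain an exact criterion.

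\begin{cor}\label{theta}
Assume (A1)--(A4). The identified set for $\theta$ is
\[
\{\theta'\in\Theta:\ \Pi(\theta',W_t)=\Pi(\theta,W_t)\text{ almost surely, for all }t\}.
\]
It is a single point if and only if there is no constant $(c_0,c_1,c_2)\ne0$ such that $c_0I+c_1W_t+c_2W_t^2=0$ almost surely for all $t$. In that case the law of $(A,\epsilon,x)$ is also identified.
\end{cor}

For example, it suffices that with positive probability some $i$ names $j$, and $j$ names some $l\ne i$ whom $i$ does not name. The last statement identifies $\Pr(A=g\mid x,\epsilon)$, which describes selection on the outcome shock itself.

Example 1 in the Appendix shows that Theorem \ref{main} fails if the boundedness in (A3) is dropped. It also fails if analyticity in (A4) is weakened to infinite differentiability. Both failures occur even when $\theta$ and the law of $\epsilon$ are known and $\epsilon$ is independent of $x$.

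Our second step does not use the global identification theorem of DRS. Example 2 shows that their theorem, which concerns weighted networks, needs a further condition.

\subsection{Extensions}

\subsubsection{Common Shocks}

Common shocks that satisfy (A3) are already covered. Now add to \eqref{model} a term $\alpha_t$ that may depend on $x$, $A$ and $\epsilon$ in any way. As is usual with such shocks, restrict the model to graphs without empty rows. Some further condition is needed. If everyone names the same number of peers and $\rho=0$, the graph and its complement give the same model after a change of $\beta$, $\gamma$ and $\alpha_t$. Sufficient variety in the networks removes the problem.

\begin{prop}\label{common}
Assume (A1)--(A4) in the model with unrestricted common shocks. Let $N\ge4$, and suppose that each graph without empty rows has positive probability in some period. Then $\theta$ and the law of $(x,A)$ are identified.
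\end{prop}

Here and in the next result, only the true structure has to satisfy the positivity condition.

\subsubsection{Different Networks for the Two Social Effects}

DRS point to the use of one network for both social effects as a limitation. Let the exogenous effect operate through a second unobserved path of graphs $\tilde A$, also a function of $R$:
\[
y_t=\rho W(A_t)y_t+\beta x_t+\gamma W(\tilde A_t)x_t+\epsilon_t .
\]

\begin{prop}\label{two}
Assume (A1)--(A4). Let $N\ge3$, and suppose that each pair of graphs has positive probability in some period. For all $\theta$ outside a set of Lebesgue measure zero, $\theta$ and the law of $(y,x,A,\tilde A)$ are identified.
\end{prop}

\subsubsection{Weighted Networks}

Let $\mathcal W$ be the set of non-negative matrices with zero diagonal and unit row sums. Suppose first that the $W_t$ are functions of $R$ with unknown values in $\mathcal W$. Theorem \ref{switch} and Lemma \ref{weights} then identify $\theta$ and the law of $(y,x,W_1,\dots,W_T)$, provided that with positive probability someone lies on no directed cycle. An individual whom nobody names is enough.

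If the weights are continuously distributed, the picture changes. We state the result for one period and an independent covariate. Let $\Pr^*$ be the law of $W$ reweighted in proportion to $\det(I-\rho W)$, which is positive.

\begin{thm}\label{cont}
Assume (A1) and (A2). Let $W$ have any distribution on $\mathcal W$, let $(W,\epsilon)$ be independent of $x$, and let $\epsilon$ have moments of all orders. The dependence between $W$ and $\epsilon$ is unrestricted.
\begin{itemize}
\item[(i)] The identified set for $\theta$ consists of those $\theta'\in\Theta$ for which $\Pi(\theta,W)\in\Pi(\theta',\mathcal W)$ almost surely. It is a single point if, with positive probability, someone lies on no directed cycle.
\item[(ii)] Given $\theta$, the law of $Wz$ under $\Pr^*$ is identified for every $z\in\R^N$. Hence so is the law under $\Pr^*$ of each row and each column of $W$.
\item[(iii)] If $N\ge5$, $\rho\ne0$, and $W$ is independent of $\epsilon$ with a continuous density on $\mathcal W$, then $\E[W]$ is not identified, even given $\theta$ and the law of $\epsilon$.
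\end{itemize}
\end{thm}

Thus the social effects are identified exactly as well as if every realized reduced form were observed, but the mean network can be lost. The finite number of possible networks is essential to Theorem \ref{main}.

\section{Implementation}

Theorem \ref{main} yields consistent estimation over any weakly compact class of laws of $(y,x,A)$ satisfying (A1)--(A4). Choose the member whose $(y,x)$-marginal is closest to the empirical distribution in the bounded Lipschitz metric. Taking marginals is continuous and one-to-one on a compact set, so its inverse is continuous, and the estimator is consistent.

Applied work will usually specify a parametric model, and one might fear that it is only irregularly identified. Consider a family indexed by $\psi$ in an open subset of a Euclidean space, each member of which satisfies (A1)--(A4). The law of $x$, the regimes and their graphs, $Q$ and $a(\cdot)$ do not depend on $\psi$. Call the family \emph{smooth} if:
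\begin{itemize}
\item[(a)] $\theta(\psi)$ and $\eta_r(\xi;\psi)$ are continuously differentiable, with values and derivatives locally bounded uniformly in $\xi$;
\item[(b)] each $k_r$ is an analytic kernel in $(a,\psi)$;
\item[(c)] the characteristic function of $v$ given $R=r$ is continuously differentiable jointly in its argument and $\psi$;
\item[(d)] the law of $(y,A)$ given $x$ is differentiable in quadratic mean, with a square-integrable score $\dot\ell$.
\end{itemize}
Without network data, the score is $\dot\ell_o=\E[\dot\ell\mid y,x]$ (van der Vaart, 1998, Section 25.5).

\begin{prop}\label{info}
In a smooth family, $\E[\dot\ell_o\dot\ell_o^\top]$ and $\E[\dot\ell\dot\ell^\top]$ have the same null space.
\end{prop}

So if the model is globally identified and has non-singular information when links are observed, it keeps both properties when they are not. These are the two identification conditions needed for maximum likelihood to converge at the parametric rate. The proposition does not bound the loss of precision, which may be large.

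\section{Discussion}

In the linear-in-means model, outcomes carry enough information to identify how an unseen network forms and changes, including its dependence on the shocks to those outcomes. Under our assumptions, network data improves precision but does not change what is identified.

The results have limits. We hold $N$ fixed and give no nonparametric convergence rates. The number of graphs grows exponentially in $N^2$, so practical work will need small groups or a parametric formation model. Our independence conditions on the errors are also stronger than the mean independence that suffices to identify a constant reduced form.

Two directions seem most useful for further work. One is to find which features of formation can be estimated at a cost polynomial in $N$. The other is to derive bounds when the confounder is unbounded, where Example 1 shows that point identification can fail.

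\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Battaglini, M., E. Patacchini, and E. Rainone (2022). Endogenous Social Interactions with Unobserved Networks. \emph{Review of Economic Studies}, 89, 1694--1747.

Blume, L. E., W. A. Brock, S. N. Durlauf, and R. Jayaraman (2015). Linear Social Interactions Models. \emph{Journal of Political Economy}, 123, 444--496.

Boot, T. and A. Juodis (2026). Testing for Peer Effects in Short Panels without Identifying the Network Structure. arXiv:2610.31106.

Boucher, V. and A. Houndetoungan (2020). Estimating Peer Effects Using Partial Network Data. Working paper.

Bramoull\'e, Y., H. Djebbari, and B. Fortin (2009). Identification of Peer Effects through Social Networks. \emph{Journal of Econometrics}, 150, 41--55.

Dano, K., B. S. Graham, and Y. Sbai Sassi (2026). Homophily and Transitivity in Dynamic Network Formation. arXiv:2609.14049.

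de Paula, \'A., I. Rasul, and P. C. L. Souza (2025). Identifying Network Ties from Panel Data: Theory and an Application to Tax Competition. \emph{Review of Economic Studies}. Our references are to the October 2023 version, arXiv:1910.07452.

Gao, W. Y., M. Li, and Z. Xu (2026). Tractable Identification of Strategic Network Formation Models with Unobserved Heterogeneity. arXiv:2603.08634.

Goldsmith-Pinkham, P. and G. W. Imbens (2013). Social Networks and the Identification of Peer Effects. \emph{Journal of Business and Economic Statistics}, 31, 253--264.

Graham, B. S. (2017). An Econometric Model of Network Formation with Degree Heterogeneity. \emph{Econometrica}, 85, 1033--1063.

H\"ormander, L. (1983). \emph{The Analysis of Linear Partial Differential Operators I}. Springer.

Jochmans, K. (2023). Peer Effects and Endogenous Social Interactions. \emph{Journal of Econometrics}. arXiv:2008.07886.

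John, F. (1938). The Ultrahyperbolic Differential Equation with Four Independent Variables. \emph{Duke Mathematical Journal}, 4, 300--322.

Johnsson, I. and H. R. Moon (2021). Estimation of Peer Effects in Endogenous Social Networks: Control Function Approach. \emph{Review of Economics and Statistics}, 103, 328--345.

Kitamura, Y. and L. Laage (2018). Nonparametric Analysis of Finite Mixtures. arXiv:1811.02727.

Koosis, P. (1988). \emph{The Logarithmic Integral I}. Cambridge University Press.

Lewbel, A., X. Qu, and X. Tang (2023). Social Networks with Unobserved Links. \emph{Journal of Political Economy}, 131, 898--946.

Manresa, E. (2016). Estimating the Structure of Social Interactions Using Panel Data. Manuscript.

Manski, C. F. (1993). Identification of Endogenous Social Effects: The Reflection Problem. \emph{Review of Economic Studies}, 60, 531--542.

Masten, M. A. (2018). Random Coefficients on Endogenous Variables in Simultaneous Equations Models. \emph{Review of Economic Studies}, 85, 1193--1250.

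van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

\endgroup

\appendix
\section{Proofs}

\subsubsection*{Example 1}

The construction uses the detailed balance idea behind the Metropolis algorithm. Let $N=3$, $T=1$, $\rho=0$ and $\gamma=1$. Individuals 2 and 3 name nobody and have zero shocks. Let $\epsilon_1$ have a bounded density $f$ and be independent of $x$. Put $\delta=(x_3-x_2)/2$ and fix $0\le c\le1/(2\sup f)$. Given $(x,\epsilon_1)$, individual 1 names only 3 with probability $cf(\epsilon_1+\delta)$, only 2 with probability $cf(\epsilon_1-\delta)$, and both otherwise.

In these three cases, $u=y_1-\beta x_1-(x_2+x_3)/2$ equals $\epsilon_1+\delta$, $\epsilon_1-\delta$ and $\epsilon_1$. Its density given $x$ is
\[
cf(u-\delta)f(u)+cf(u+\delta)f(u)+f(u)\{1-cf(u+\delta)-cf(u-\delta)\}=f(u).
\]
So the law of $(y,x)$ does not depend on $c$, while the law of $A$ does. Take $\xi=\epsilon_1$ and $v=0$. If $f$ is normal, all the assumptions hold except boundedness of $\eta$. If $f$ is infinitely differentiable with compact support, all hold except analyticity.

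\subsubsection*{Example 2}

Let $C$ be the matrix of a directed 3-cycle and $K=(\iota\iota^\top-I)/3$ that of the complete graph on four nodes. Set $W=\operatorname{diag}(C,K)$ and $W'=\operatorname{diag}(\tfrac23C+\tfrac13C^2,K)$. Since $C^3=I$ and $K$ has eigenvalues $1$ and $-1/3$,
\[
(I-\tfrac12W)^{-1}=\tfrac87I+\tfrac67W'.
\]
Thus $\theta=(\frac12,1,0)$ with $W$ and $\theta'=(0,\frac87,\frac67)$ with $W'$ have the same reduced form. Both matrices lie in $\mathcal W$, and both structures have $\lambda>0$. Neither $W^2$ nor $W'^2$ has a constant diagonal: the first three entries are $0$ and $4/9$ respectively, and the last four are $1/3$. The assumptions of Theorem 2 of DRS therefore hold, but its conclusion does not. The example also shows that Lemma \ref{graph} below needs equal weights within rows.

\bigskip
Three lemmas are used to prove Theorem \ref{switch}. The first lets us replace the measurable indices by analytic ones.

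\begin{lem}\label{section}
Let $Z$ be the common zero set of a family of real-analytic functions of $(x,a)$ on an open set $U\subset\R^n\times\R^d$. There is a Lebesgue null set $E\subset\R^n$ with the following property. If $(x_0,a_0)\in Z$ and $x_0\notin E$, there is a real-analytic map $\tilde a$, defined near $x_0$, such that $\tilde a(x_0)=a_0$ and $(x,\tilde a(x))\in Z$ for all $x$ near $x_0$.
\end{lem}

\begin{proof}
We use induction on $d$. Since $U$ is a countable union of open boxes, we may assume it is one. If all the functions vanish identically, take $\tilde a$ constant. Otherwise fix a member $f\not\equiv0$. Its zero set is null, so by Fubini's theorem $E_0=\{x:f(x,\cdot)\equiv0\}$ is null. This settles $d=0$.

Let $d\ge1$, $(x_0,a_0)\in Z$ and $x_0\notin E_0$. Some derivative of $f(x_0,\cdot)$ is non-zero at $a_0$. Taking one of lowest order, we find a multi-index $\alpha$ and a coordinate $l$ such that $(x_0,a_0)$ lies in
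\[
Z_{\alpha,l}=\{\partial_a^\alpha f=0,\ \partial_{a_l}\partial_a^\alpha f\ne0\}.
\]
By the analytic implicit function theorem, each $Z_{\alpha,l}$ is covered by countably many graphs $a_l=\chi(x,a_{-l})$, with $\chi$ analytic on an open subset of $\R^n\times\R^{d-1}$. Substitute each such $\chi$ into the family and apply the induction hypothesis. Let $E$ be the union of $E_0$ and the countably many null sets obtained. A map for $a_{-l}$, together with $\chi$, gives the required $\tilde a$.
\end{proof}

The next lemma is the key step. Its first part is an elementary form of the separation of analytic singularities by direction (H\"ormander, 1983, Chapter 8). Let $D\subset\mathbb C$ be an open disc centered at zero. Let $\mathcal K$ be the class of holomorphic functions on $D\times\mathbb C$ that satisfy $|K(z,\tau)|\le Ce^{B|\operatorname{Im}\tau|}$ for some $B$ and $C$.

\begin{lem}\label{sep}
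For $j$ in a finite set, let $\pi_j\in\R$, $K_j\in\mathcal K$, and let $b_j:\R\to\mathbb C$ be continuous. Suppose that
\begin{equation}\label{sum}
\sum_j b_j(\tau)K_j(z,\tau)e^{\ii\pi_j\tau z}=0\qquad\text{for all }z\in D\cap\R,\ \tau\in\R.
\end{equation}
Then $\sum_{j:\pi_j=\pi}b_j(\tau)K_j(z,\tau)=0$ for every $\pi$, every $z\in D$ and every $\tau\in\R$.
\end{lem}

\begin{proof}
By the identity theorem, \eqref{sum} holds for all $z\in D$.

\emph{Step 1: separating frequencies.} Consider families $(F^\tau)_{\tau\ge1}$ of holomorphic functions on $D$ that are bounded uniformly in $\tau$. Call such a family \emph{negligible} if on each compact subset of $D$ it is bounded by $Ce^{-c\tau}$, for some $C,c>0$. It is enough to have such a bound on one small disc: move the center of that disc to zero by an automorphism of $D$ and apply Hadamard's three-circles theorem.

We claim that if $\omega_1<\dots<\omega_m$ and $\sum_lF_l^\tau(z)e^{\ii\omega_l\tau z}=0$ on $D$, then each $F_l$ is negligible. Suppose this is known for $F_1,\dots,F_{l-1}$, with a common rate $c$ on $\frac12\overline D$. (For $l=1$ take $c=1$.) Choose a disc in $\frac12D$ on which $0<h_0\le\operatorname{Im}z\le h_1$, where $(\omega_m-\omega_1)h_1\le c/2$. On this disc,
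\[
|F_l^\tau|\le\sum_{k<l}|F_k^\tau|\,e^{(\omega_l-\omega_k)\tau h_1}+\sum_{k>l}|F_k^\tau|\,e^{-(\omega_k-\omega_l)\tau h_0}.
\]
Both sums are exponentially small in $\tau$, which proves the claim by induction.

\emph{Step 2: a basis for each slope.} Let $J_\pi=\{j:\pi_j=\pi\}$. Consider the determinants of the square matrices $[K_j(z_l,\tau)]_{l,j}$, where $j$ runs over a subset of $J_\pi$ and the $z_l$ are points of $D$. Among those that are not identically zero in $\tau$, fix one of largest order. Call it $\Delta_\pi(\tau)$, its matrix $M_\pi(\tau)$, and its index set $S_\pi$. The empty determinant is 1.

Border $M_\pi$ with one more index $j\in J_\pi$ and one more point $z$. The resulting determinant vanishes identically. Expanding it along the new row shows that, if $\Delta_\pi(\tau)\ne0$, every $K_j(\cdot,\tau)$ with $j\in J_\pi$ is a linear combination of those with $j\in S_\pi$.

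\emph{Step 3: the bases are jointly independent.} Let $S=\bigcup_\pi S_\pi$. We claim that for some real $\tau$ the functions
\begin{equation}\label{fns}
z\mapsto K_j(z,\tau)e^{\ii\pi_j\tau z},\qquad j\in S,
\end{equation}
are linearly independent. Suppose not. For each $\tau\ge1$ take a linear relation with coefficients $c_j(\tau)$, normalized by $\max_j|c_j(\tau)|=1$. The functions $F_\pi^\tau=\sum_{j\in S_\pi}c_j(\tau)K_j(\cdot,\tau)$ are uniformly bounded, so they are negligible by Step 1. Writing $c_\pi=(c_j)_{j\in S_\pi}$, it follows that $M_\pi(\tau)c_\pi(\tau)$ is exponentially small. The entries of $M_\pi$ are bounded for real $\tau$, so
\[
\Delta_\pi c_\pi=\operatorname{adj}(M_\pi)M_\pi c_\pi
\]
is exponentially small too. For each $\tau$, some $c_\pi(\tau)$ has an entry of modulus one, and every $\Delta_\pi$ is bounded on $\R$. Hence $\Delta=\prod_\pi\Delta_\pi$ satisfies $|\Delta(\tau)|\le Ce^{-c\tau}$ for $\tau\ge1$.

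Now $\Delta$ is entire and not identically zero, and $e^{\ii B\tau}\Delta(\tau)$ is bounded on the closed upper half-plane for some $B$. A non-zero function $H$ that is holomorphic in that half-plane, and continuous and bounded on its closure, satisfies $\int_\R\log|H(\tau)|\,(1+\tau^2)^{-1}d\tau>-\infty$ (Koosis, 1988, Chapter III). This contradicts the exponential decay.

\emph{Step 4: conclusion.} By Step 3, some determinant formed by evaluating the functions \eqref{fns} at $|S|$ points is a non-zero entire function of $\tau$. So for all real $\tau$ outside a discrete set, these functions are independent and $\Delta(\tau)\neq0$. For such $\tau$, Step 2 writes the terms of \eqref{sum} with slope $\pi$ as a combination of the functions \eqref{fns} with $j\in S_\pi$. Each of these combinations must vanish. The remaining values of $\tau$ follow by continuity.
\end{proof}

\begin{lem}\label{multi}
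For $j$ in a finite set, let
\[
F_j(x,a,s)=b_j(s)\,e^{\ii s^\top P_jx}\int k_j(a,\xi)\,e^{\ii s^\top\zeta_j(\xi)}\,Q_j(d\xi),
\]
where $s$ is a real vector, $b_j$ is continuous, $P_j$ is a real matrix, $k_j$ is an analytic kernel, $\zeta_j$ is real and bounded, and $Q_j$ is a probability measure. There is a Lebesgue null set $E$ such that, if $x_0\notin E$ and $\sum_jF_j(x_0,a_0,s)=0$ for all $s$, then $\sum_{j:P_j=P}F_j(x_0,a_0,s)=0$ for all $s$ and every matrix $P$.
\end{lem}

\begin{proof}
For each $s$, the real and imaginary parts of $\sum_jF_j$ are real-analytic in $(x,a)$. Apply Lemma \ref{section} to this family to obtain $E$ and $\tilde a$.

Take $s$ such that $s^\top(P_j-P_l)\ne0$ whenever $P_j\ne P_l$. Such vectors are dense. Choose $h\in\R^n$ such that the numbers $\pi_j=s^\top P_jh$ differ whenever the $P_j$ do. For real $z$ near zero and all real $\tau$,
\[
\sum_jF_j\big(x_0+zh,\ \tilde a(x_0+zh),\ \tau s\big)=0.
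\]
This has the form \eqref{sum}, with continuous coefficients $b_j(\tau s)e^{\ii\tau s^\top P_jx_0}$ and
\[
K_j(z,\tau)=\int k_j\big(\tilde a(x_0+zh),\xi\big)\,e^{\ii\tau s^\top\zeta_j(\xi)}\,Q_j(d\xi).
\]
On a small disc $D$, the map $z\mapsto\tilde a(x_0+zh)$ extends holomorphically and stays in a neighborhood of $a_0$ where all the kernels are bounded. Since $\zeta_j$ is bounded, $K_j\in\mathcal K$. Lemma \ref{sep} at $z=0$ and $\tau=1$ gives the conclusion for this $s$. Continuity gives it for all $s$.
\end{proof}

\subsubsection*{Theorem \ref{switch}}

\begin{proof}
Discard regimes of probability zero, and let $b_r(s)=\E[e^{\ii s^\top M_rv}\mid R=r]$. By (A3) and (A4),
\begin{equation}\label{cf}
\E\big[e^{\ii s^\top Y}\mathbf 1\{R=r\}\mid x\big]=b_r(s)\,e^{\ii s^\top P_rx}\int k_r(a(x),\xi)\,e^{\ii s^\top M_r\eta_r(\xi)}\,Q(d\xi).
\end{equation}
Take two structures with the same law of $(Y,x)$, and concatenate their indices into one map $a$. Sum \eqref{cf} over the regimes of each structure and subtract. The difference is a sum $\sum_jF_j(x,a(x),s)$ as in Lemma \ref{multi}. It vanishes almost surely for each $s$, and so, by continuity, almost surely for all $s$ at once.

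By (A2), $x\notin E$ almost surely. Lemma \ref{multi} then shows that $\E[e^{\ii s^\top Y}\mathbf 1\{P_R=P\}\mid x]$ is the same in the two structures, for every $P$ and $s$. These functions and the law of $x$ determine the law of $(Y,x,P_R)$.
\end{proof}

The following two lemmas are used to prove Theorem \ref{main}. Write $L=I-W$ and $L'=I-W'$.

\begin{lem}\label{weights}
Let $\theta\ne\theta'$ lie in $\Theta$, let $W,W'\in\mathcal W$, and suppose $\Pi(\theta,W)=\Pi(\theta',W')$. After exchanging the two structures if necessary, there are $\sigma,\mu>0$ such that:
\begin{itemize}
\item[(a)] $(I+\sigma L)L'=\{1+\sigma(1+\mu)\}L$;
\item[(b)] for $i\ne j$, $W'_{ij}>0$ if and only if $W$ has a directed path from $i$ to $j$;
\item[(c)] $(WW')_{ii}=\mu$ for every $i$.
\end{itemize}
In particular, every individual lies on a directed cycle of both $W$ and $W'$.
\end{lem}

\begin{proof}
Put $m=(\beta+\gamma)/(1-\rho)$, $p=\lambda/(1-\rho)^2$ and $q=\rho/(1-\rho)$. These three numbers determine $\theta$, and
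\[
\Pi(\theta,W)=mI-pL(I+qL)^{-1}.
\]
Applying the common reduced form to $\iota$ gives $m=m'$. The trace of $L(I+qL)^{-1}$ is the sum of $(1-\rho)(1-w)/(1-\rho w)$ over the eigenvalues $w$ of $W$. For $|w|\le1$ and $w\ne1$,
\[
\operatorname{Re}\{(1-w)(1-\rho\bar w)\}=\tfrac{1+\rho}2|1-w|^2+\tfrac{1-\rho}2(1-|w|^2)>0.
\]
Since $\operatorname{tr}W=0$, some eigenvalue differs from 1, so this trace is positive. The same holds for the other structure, and hence $\kappa=p/p'>0$.

Multiply $pL(I+qL)^{-1}=p'L'(I+q'L')^{-1}$ by $I+qL$ on the left and $I+q'L'$ on the right. This gives
\begin{equation}\label{lap}
(I+\sigma L)L'=\kappa L,\qquad\sigma=q-\kappa q'.
\end{equation}
If $\sigma=0$, the diagonal gives $\kappa=1$, and then $\theta=\theta'$, which is excluded. Exchanging the structures replaces $\sigma$ by $-\sigma/\kappa$, so we may assume $\sigma>0$. Then
\[
L'=\frac\kappa\sigma\big\{I-(I+\sigma L)^{-1}\big\},\qquad (I+\sigma L)^{-1}=\frac1{1+\sigma}\sum_{l\ge0}\Big(\frac{\sigma}{1+\sigma}\Big)^lW^l,
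\]
which proves (b). The diagonal of \eqref{lap} reads $1+\sigma\{1+(WW')_{ii}\}=\kappa$, which proves (a) and (c) for some $\mu$.

By (b), $(WW')_{ii}>0$ exactly when $i$ lies on a cycle of $W$. Every matrix in $\mathcal W$ has a cycle, so $\mu>0$ and every $i$ lies on one. By (b), cycles of $W$ are cycles of $W'$.
\end{proof}

\begin{lem}\label{graph}
If $g,g'$ are graphs, $\theta,\theta'\in\Theta$ and $\Pi(\theta,W(g))=\Pi(\theta',W(g'))$, then $g=g'$.
\end{lem}

\begin{proof}
Write $W=W(g)$, $W'=W(g')$, and $\Pi$ for the common reduced form. By \eqref{inv}, we may assume $\theta\ne\theta'$. Also by \eqref{inv}, $W$ and $W'$ are polynomials in $\Pi$, so they commute.

\emph{Case 1: neither graph has an empty row.} Apply Lemma \ref{weights}. A \emph{closed class} is a strongly connected component of $g$ that no edge leaves. Every individual reaches one. In a closed class of size $c$, part (b) says that $g'$ is complete, so $W'_{ij}=1/(c-1)$ for distinct members $i,j$. Part (c) gives $\mu=1/(c-1)$. So all closed classes have the same size $c$.

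Suppose $i$ belongs to no closed class. Any $j$ with $W'_{ji}>0$ reaches both $i$ and a closed class that contains neither $i$ nor $j$. So $j$ names at least $c+1$ peers in $g'$. Hence $(WW')_{ii}\le1/(c+1)<\mu$, contradicting (c). The closed classes therefore partition the individuals.

For distinct $i,j$ in one class, $(WW')_{ij}=\mu(1-W_{ij})$, so $(LL')_{ij}=-(1+\mu)W_{ij}$. Entry $(i,j)$ of (a) now gives $W_{ij}=\mu=W'_{ij}$. Thus $g=g'$.

\emph{Case 2: one of the graphs has an empty row.} If row $i$ of $W$ is zero, row $i$ of $\Pi$ is $\beta e_i^\top$. Row $i$ of $W'$ is then a multiple of $e_i^\top$, and hence zero. It follows that $\beta=\beta'$, and by symmetry the two graphs have the same empty rows. Let $U$ be the set of non-empty rows and $u=W\iota=W'\iota$ its indicator. The first identity in \eqref{inv} gives
\begin{equation}\label{iso}
\lambda W-\lambda'W'=\nu WW',\qquad\nu=\lambda\rho'-\lambda'\rho.
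\end{equation}
If $\nu WW'=0$, then $W$ and $W'$ are proportional and $g=g'$.

Suppose instead that $\nu WW'\ne0$. Applying \eqref{iso} to $\iota$ gives $Wu=\omega u$, where $\omega=(\lambda-\lambda')/\nu$. As $Wu=WW'\iota$ is non-negative, non-zero and at most $u$, we have $0<\omega\le1$. By commutativity, $W'u=\omega u$ as well. Therefore $V=W_{UU}/\omega$ and $V'=W'_{UU}/\omega$ are the row-normalized matrices of two graphs on $U$ without empty rows. The rows of $W$ and $W'$ outside $U$ vanish, so
\[
\Pi\big((\omega\rho,\beta,\omega\gamma),V\big)=\Pi_{UU}=\Pi\big((\omega\rho',\beta,\omega\gamma'),V'\big).
\]
Both parameter vectors lie in $\Theta$, so $V=V'$ by Case 1. The $UU$ block of \eqref{iso} then reads $V=V^2$. An idempotent matrix with zero trace is zero, which contradicts $V\iota=\iota$.
\end{proof}

\subsubsection*{Theorem \ref{main}}

\begin{proof}
Apply Theorem \ref{switch} with $Y=y$, and with $P_R$ and $M_R$ block diagonal with blocks $\Pi(\theta,W_t)$ and $(I-\rho W_t)^{-1}$. Two observationally equivalent structures then have the same law of $(y,x,P_R)$. By Lemma \ref{graph}, $A$ is the same function of $P_R$ in both.
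\end{proof}

\subsubsection*{Corollary \ref{theta}}

\begin{proof}
The law of $(A,P_R)$ is identified, so any observationally equivalent $\theta'$ lies in the stated set. Conversely, given $\theta'$ in that set, keep $(x,R,\xi)$ and put $\epsilon'_t=(I-\rho'W_t)(I-\rho W_t)^{-1}\epsilon_t$. This leaves $y$ unchanged. It preserves (A3), because the transformation is linear and depends only on $R$.

As in Bramoull\'e, Djebbari and Fortin (2009), $\Pi(\theta',W)=\Pi(\theta,W)$ is equivalent to
\[
(\beta-\beta')I+(\gamma-\gamma'+\rho\beta'-\rho'\beta)W+(\rho\gamma'-\rho'\gamma)W^2=0.
\]
The vector of coefficients is an affine function of $\theta'\in\R^3$. Since $\lambda\ne0$, it vanishes only at $\theta'=\theta$, so this function is a bijection. As $\Theta$ is open, a second solution exists exactly when a non-trivial relation $(c_0,c_1,c_2)$ does. Finally, when $\theta$ is identified, $\epsilon$ is a known function of $(y,x,A)$.
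\end{proof}

\subsubsection*{Proposition \ref{common}}

\begin{proof}
Let $H=\iota\iota^\top/N$ and $\phi(w)=(\beta+\gamma w)/(1-\rho w)$. Since $W_t\iota=\iota$, the vector $(I-H)y_t$ does not involve $\alpha_t$. By Theorem \ref{switch}, the joint law of $x$ and the matrices $(I-H)\Pi(\theta,W_t)$ is identified. Each of these determines, and is determined by, $\phi(\overline W_t)$, where $\overline W$ is the operator induced by $W$ on $\R^N/\operatorname{span}(\iota)$.

The map $g\mapsto\overline{W(g)}$ is one-to-one, because a matrix $\iota u^\top$ with zero diagonal is zero. By \eqref{inv}, $\phi$ is one-to-one on these operators. It therefore suffices to identify $\theta$.

Let $\mathcal B$ be the finite set of all these operators, and let $\phi'$ belong to an equivalent structure. The positivity condition gives $\phi(\mathcal B)\subset\phi'(\mathcal B)$, and counting gives equality. Let $S\subset[-1,1]$ be the set of real eigenvalues of members of $\mathcal B$. Then $\phi(S)=\phi'(S)$, since $\phi$ and $\phi'$ send non-real numbers to non-real numbers. As $N\ge4$, the set $S$ contains $1$, $-1$ and $-1/(N-1)$.

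Both $\phi$ and $\phi'$ are strictly monotone on $[-1,1]$. If their directions are opposite, then $\phi(-1)=\phi'(1)$, so the largest multiplicities of $-1$ and of $1$ in $\mathcal B$ are equal. But a graph with $\lfloor N/2\rfloor$ closed pairs gives $-1$ multiplicity $\lfloor N/2\rfloor$. The multiplicity of $1$ is the number of closed classes minus one, which is smaller. So the directions agree, and $\phi=\phi'$ on $S$. Fractional linear maps that agree at three points are equal, so $\theta=\theta'$.
\end{proof}

\subsubsection*{Proposition \ref{two}}

\begin{proof}
Let $\rho,\beta,\gamma$ be algebraically independent over $\mathbb Q$, which excludes a null set. A pair of graphs $(g,\tilde g)$ has reduced form $\Pi=\beta G+\gamma GW(\tilde g)$, where $G=(I-\rho W(g))^{-1}$. The entries are rational functions of $\theta$ with rational coefficients, so any equality between entries holds identically in $\theta$. Two facts follow. First, $\Pi$ determines $(g,\tilde g)$. Second, if $\Pi_{ij}=0$ with $i\ne j$, then $g_{ij}=\tilde g_{ij}=0$.

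Let $\mathcal P(\theta)$ be the set of all these reduced forms. For an equivalent $\theta'$, Theorem \ref{switch} gives $\mathcal P(\theta)\subset\mathcal P(\theta')$. By counting, the sets are equal and distinct pairs of graphs have distinct reduced forms under $\theta'$. In particular, $\gamma'\ne0$. Write $E_{ij}=e_ie_j^\top$.

The matrix $\beta'I$ lies in $\mathcal P(\theta)$. By the second fact it comes from two empty graphs, so $\beta'=\beta$.

The matrix $\Pi=\beta I+\gamma'(E_{12}+E_{23})$ also lies in $\mathcal P(\theta)$, and comes from two subgraphs of the path $1\to2\to3$. Then $0=\Pi_{13}=\rho g_{12}\gamma'$, so $g_{12}=0$ and $\gamma'=\Pi_{12}=\gamma\tilde g_{12}$. Hence $\gamma'=\gamma$.

Finally, the members of $\mathcal P(\theta)$ of the form $\beta I+cE_{12}$ have $c\in\{0,\gamma,\rho\beta,\rho\beta+\gamma\}$. The four distinct values $0,\gamma,\rho'\beta,\rho'\beta+\gamma$ lie in this set. Comparing sums gives $\rho'=\rho$. Theorem \ref{switch} and the first fact now identify the law of $(y,x,A,\tilde A)$.
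\end{proof}

\subsubsection*{Theorem \ref{cont}}

\begin{proof}
Write $\Pi=\Pi(\theta,W)$ and $G=(I-\rho W)^{-1}$. We begin with a standard moment argument for random coefficients (see Masten, 2018). For each $s$ and $l$, $\E[(s^\top y)^l\mid x]$ is a polynomial in $x$, and it is identified by (A2). Its homogeneous part of degree $l$ is $\E[(s^\top\Pi x)^l]$. Since $\Pi$ is bounded, the law of $\Pi x$ is identified for every fixed $x\in\R^N$.

(i) Let $\theta'$ belong to an equivalent structure, and let $P$ be in the support of $\Pi$. For each $x$, the point $Px$ lies in the support of $\Pi x$. By compactness of $\mathcal W$, there is a $W_x\in\mathcal W$ with $Px=\Pi(\theta',W_x)x$, that is,
\[
(P-\beta'I)x=W_x(\rho'P+\gamma'I)x.
\]
If $(\rho'P+\gamma'I)x=0$, then $Px=\beta'x$ and $\lambda'x=0$. So $\rho'P+\gamma'I$ is invertible, and $V=(P-\beta'I)(\rho'P+\gamma'I)^{-1}$ satisfies $Vz\in\mathcal Wz$ for every $z$. Taking $z=e_j$ shows that $V$ is non-negative with zero diagonal. Taking $z=\iota$ shows that its rows sum to one. Hence $P=\Pi(\theta',V)$ with $V\in\mathcal W$.

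Conversely, given $\theta'$ in the stated set, define $W'$ from $\Pi$ by \eqref{inv} and put $\epsilon'=(I-\rho'W')G\epsilon$. This gives an equivalent structure. The last claim of (i) follows from Lemma \ref{weights}.

(ii) For each $W$, change variables from $x$ to $z=\lambda Gx$ and use \eqref{inv}. For continuous $h$ with compact support,
\[
\int\E\,h(\rho\Pi x+\gamma x,\ \Pi x-\beta x)\,dx=|\lambda|^{-N}\int\E\big[\det(I-\rho W)\,h(z,Wz)\big]\,dz.
\]
The left side is identified. So the law of $Wz$ under $\Pr^*$ is identified for almost every $z$, and by continuity for every $z$. Columns are obtained from $z=e_j$, and rows from the Cram\'er--Wold theorem.

(iii) Let $z=\rho y+\gamma x$, so that $y-\beta x=Wz+\epsilon$. The same change of variables shows that the law of $y$ given $x$ is determined, for almost every $x$, by the integrals
\begin{equation}\label{tilt}
\int\E\big[\det(I-\rho W)\,h(z,Wz+\epsilon)\big]\,dz,\qquad h\text{ smooth with compact support}.
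\end{equation}
Put $u_1=e_3-e_4$ and $u_2=e_4-e_5$. For $i,l\in\{1,2\}$, let $\partial_{il}$ differentiate in the direction $e_iu_l^\top$, which is tangent to $\mathcal W$. Let $\mathcal D=\partial_{11}\partial_{22}-\partial_{12}\partial_{21}$, the operator of John (1938). It annihilates every smooth function of $Wz$.

Let $\varphi=1/\det(I-\rho W)$. Then $\partial_{il}\varphi=\rho\varphi\,u_l^\top Ge_i$, and
\[
\partial_{1l}\partial_{2m}\varphi=\rho^2\varphi\big\{(u_l^\top Ge_1)(u_m^\top Ge_2)+(u_m^\top Ge_1)(u_l^\top Ge_2)\big\}
\]
is symmetric in $l$ and $m$. Therefore
\[
\mathcal D\varphi=0,\qquad\mathcal D(W_{13}\varphi)=\partial_{22}\varphi=\rho\varphi\,(G_{42}-G_{52}).
\]
The last function is analytic. It is non-zero at the network in which 4 names only 2, 1 names only 3, and everyone else names only 1. So there is a ball in the relative interior of $\mathcal W$ on which it has one strict sign and the density $f$ of $W$ is bounded below.

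Take a smooth $\chi\ge0$, not identically zero, supported in this ball. Replace $f$ by $f+\delta\varphi\,\mathcal D\chi$, which is non-negative for small $\delta>0$. Integrating by parts shows that the total mass and the integrals \eqref{tilt} are unchanged. But $\E[W_{13}]$ changes by $\delta\int\chi\,\mathcal D(W_{13}\varphi)\ne0$.
\end{proof}

\subsubsection*{Proposition \ref{info}}

\begin{proof}
If $h^\top\dot\ell=0$, then $h^\top\dot\ell_o=0$. Conversely, suppose $h^\top\dot\ell_o=0$. For each path of graphs $g$, let
\[
\Phi_g(x,s)=\E\big[h^\top\dot\ell\ e^{\ii s^\top y}\mathbf 1\{A=g\}\mid x\big].
\]
Then $\sum_g\Phi_g=0$ almost surely, for all $s$. By (d), $\Phi_g$ is the derivative in the direction $h$ of the sum of \eqref{cf} over the regimes with path $g$.

Append $x$ to the indices $a(x)$. By (a)--(c), this derivative is a finite sum of terms of the form in Lemma \ref{multi}, all with the slope matrix of the path $g$. Indeed, differentiating $b_r$ gives a continuous function of $s$, and differentiating $k_r$ gives an analytic kernel by Cauchy's estimates. Differentiating either exponential gives coordinates of $s$, multiplied by linear functions of $x$ or by bounded functions of $\xi$.

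Distinct paths have distinct slope matrices by \eqref{inv}. Lemma \ref{multi} and (A2) therefore give $\Phi_g=0$ almost surely, for all $g$ and $s$. By uniqueness of Fourier transforms, $h^\top\dot\ell=0$.
\end{proof}

\end{document}
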